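\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\def\R{\mathbb R}
\def\oR{\overline{\R}}
\def\ox{\bar x}
\def\ov{\bar v}
\def\ou{\bar u}
\def\ve{\varepsilon}
\def\vt{\vartheta}
\def\la{\langle}
\def\ra{\rangle}
\def\pa{\parallel}
\DeclareMathOperator{\dom}{dom}
\DeclareMathOperator{\gph}{gph}
\DeclareMathOperator{\rge}{rge}

\begin{document}

\title{Generic Quadratic Growth and Strong Metric Subregularity\\ of the Subdifferential for Sums of Prox-regular\\ and Tame Composite Functions}
\author{Claude}
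\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper studies functions $f=\psi+\theta\circ F$, where $\psi$ is an arbitrary prox-regular function, $\theta$ is lower semicontinuous and definable in an o-minimal structure, and $F$ has a locally Lipschitz Jacobian. Such a function need not be prox-regular or definable. We prove a theorem of Sard type. For almost every linear perturbation of $f$, at every stationary point satisfying the basic qualification condition, the subdifferential (localized in function values) is strongly metrically subregular, its inverse is differentiable, and the Kurdyka--\L ojasiewicz inequality holds with exponent $1/2$. The mapping $F$ is not perturbed, and no second-order hypothesis is made. As consequences, quadratic growth is generically equivalent to its usual subdifferential characterizations, and descent methods generically converge linearly. We also show that the theorem fails for differences of convex functions, already in the plane and for $C^1$ components.
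\end{abstract}

\section{Introduction}

A local minimizer $\ox$ of a function $f$ can be well conditioned in two ways. The values of $f$ may grow quadratically away from $\ox$. Or the distance to $\ox$ may be bounded by a multiple of the norm of any subgradient, which is the strong metric subregularity of $\partial f$. Second-order optimality conditions deliver the first property, whereas convergence proofs and stability estimates for stationary points use the second.

Arag\'on Artacho and Geoffroy \cite{AG08} showed that the two properties agree for convex functions. Drusvyatskiy et al.\ \cite{DMN14} proved that the second implies the first for all lower semicontinuous functions. The converse, for subdifferentially continuous functions, was obtained by Drusvyatskiy and Ioffe \cite{DI15} in the semi-algebraic case, and by Chieu et al.\ \cite{CHNT21} in the prox-regular, twice epi-differentiable case. Chieu, Trang and Tuan \cite{CTT} then asked what happens for functions that are neither prox-regular nor semi-algebraic. They extended the result of \cite{CHNT21} by allowing a summand that is twice differentiable at $\ox$ in the extended sense.

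The last two results assume second-order differentiability at the minimizer, a point that is not known in advance. Without this assumption the equivalence fails even for $C^{1,1}$ functions (Example~\ref{ex1}). In smooth optimization, Sard's theorem disposes of pointwise hypotheses: one considers the tilted functions $f_v:=f-\la v,\cdot\ra$ and discards a null set of vectors $v$.

Two nonsmooth versions of this principle are available. For convex and prox-regular functions, the graph of $\partial f$ is locally a Lipschitz manifold, and generic subregularity comes from Rademacher's theorem; see Mignot \cite{Mi76}, Rockafellar \cite{R85,R23}, Poliquin and Rockafellar \cite{PR96}, and also \cite{DL11}. For semi-algebraic or definable functions, the graph is a finite union of smooth manifolds, and Drusvyatskiy, Ioffe and Lewis \cite{DIL16} proved generic strong regularity. Their composite results, like those of \cite{DDJ}, require all the data to be definable and perturb the argument of the outer function as well.

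Neither argument applies to the sum of a function of the first kind and one of the second. Yet such sums are common. Examples are a weakly convex expected loss under a sparsity or rank constraint, the loss of a ReLU network with a general convex regularizer, and a program with complementarity constraints whose data are merely $C^{1,1}$. This leads us to ask whether a Sard theorem holds for
\begin{equation}\label{model}
f(x)=\psi(x)+\theta\big(F(x)\big),
\end{equation}
with $\psi$ prox-regular, $\theta$ definable and $F$ of class $C^{1,1}$.

We show that it does. For almost every $v$, the stationary points of $f_v$ that satisfy the basic qualification condition enjoy strong metric subregularity and the Kurdyka--\L ojasiewicz (KL) inequality with exponent $1/2$ (Theorem~\ref{main}). Hence the characterizations of quadratic growth in \cite{CHNT21,CTT} hold generically on the class \eqref{model}, with no differentiability assumption at the minimizer (Theorem~\ref{equiv}). Descent methods generically converge linearly (Corollary~\ref{linear}), which bears on the question about algorithms raised at the end of \cite{CTT}. One might expect the same for differences of convex functions, since they are twice differentiable in the extended sense almost everywhere. This is false (Theorem~\ref{dc}).

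The difficulty is the following. Each stratum of $\theta$ contributes a piece of $\gph\partial f$. In the definable theory, the set where one piece accumulates on another has lower dimension and is discarded. For \eqref{model} it can project onto a set of tilts of positive measure (Example~\ref{ex2}). We prove instead that, generically, $F(x)$ lies within $o(\|x-\ox\|^2+\|v-\ov\|^2)$ of the active stratum whenever $v\in\partial f(x)$ and $(x,f(x),v)$ is near $(\ox,f(\ox),\ov)$. This estimate replaces the identification of an active manifold.

The paper is organized as follows. Section 2 fixes notation and states the results we quote. Section 3 studies subgradients of a definable function near a stratum. Section 4 contains the main results, Section 5 the counterexample, and Section 6 some closing remarks.

\section{Preliminaries}

We follow \cite{RW98}. Put $\oR:=\R\cup\{\infty\}$. The symbols $\partial_pf$, $\widehat\partial f$, $\partial f$ and $\partial^\infty f$ denote the proximal, regular, limiting and horizon subdifferentials of a proper lower semicontinuous (lsc) function $f:\R^n\to\oR$. We write
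$$[f]:=\{(x,f(x),v)\mid v\in\partial f(x)\}.$$
A mapping is $C^{1,1}$ if its Jacobian is locally Lipschitz. A ball is \emph{rational} if its center and radius are.

\begin{definition}[\cite{RW98}]
The function $f$ is \emph{prox-regular} at $\ox$ for $\ov\in\partial f(\ox)$ if there is $r>0$ such that
\begin{equation}\label{prox}
f(x')\ge f(x)+\la v,x'-x\ra-\tfrac r2\|x'-x\|^2
\end{equation}
for all $x'$ near $\ox$ and all $(x,f(x),v)\in[f]$ near $(\ox,f(\ox),\ov)$. It is \emph{subdifferentially continuous} at $\ox$ for $\ov$ if $f(x)\to f(\ox)$ as $(x,v)\to(\ox,\ov)$ in $\gph\partial f$.
\end{definition}

\begin{definition}[\cite{RW98}]
The \emph{second subderivative} of $f$ at $\ox$ for $\ov$ is
$$d^2f(\ox|\ov)(w):=\liminf_{t\downarrow0,\ w'\to w}\frac{f_{\ov}(\ox+tw')-f_{\ov}(\ox)}{t^2/2}.$$
If these quotients epi-converge as $t\downarrow0$, then $f$ is \emph{twice epi-differentiable} at $\ox$ for $\ov$. The \emph{subgradient graphical derivative} $D\partial f(\ox|\ov)$ is the mapping whose graph is the tangent cone to $\gph\partial f$ at $(\ox,\ov)$.
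\end{definition}

\begin{definition}
The mapping $\partial f$ is \emph{strongly metrically subregular} at $\ox$ for $\ov\in\partial f(\ox)$ if $\|x-\ox\|\le\kappa\,d(\ov,\partial f(x))$ for some $\kappa>0$ and all $x$ near $\ox$. The function $f$ has \emph{quadratic growth} at $\ox$ if
$${\rm QG}(f;\ox):=\liminf_{x\to\ox,\ x\ne\ox}\frac{2(f(x)-f(\ox))}{\|x-\ox\|^2}>0.$$
\end{definition}

By compactness of the unit sphere,
\begin{equation}\label{qg}
{\rm QG}(f_{\ov};\ox)=\inf_{\|w\|=1}d^2f(\ox|\ov)(w).
\end{equation}

\begin{lemma}[{\cite[Theorem 3.2]{CHNT21}}]\label{chnt}
Let $f$ be proper and lsc, and let $\ov\in\partial_pf(\ox)$. If $\la z,w\ra>0$ whenever $w\ne0$ and $z\in D\partial f(\ox|\ov)(w)$, then $\ox$ is a local minimizer of $f_{\ov}$.
\end{lemma}

\begin{lemma}[{\cite[Theorems 13.2 and 13.51]{RW98}}]\label{alex}
Let $g:\R^n\to\R$ be convex. At almost every $\ov$ it is differentiable, and there is a symmetric positive semidefinite matrix $Q$ such that
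$$g(\ov+z)=g(\ov)+\la\nabla g(\ov),z\ra+\tfrac12\la z,Qz\ra+o(\|z\|^2)$$
and $x=\nabla g(\ov)+Qz+o(\|z\|)$ uniformly for $x\in\partial g(\ov+z)$.
\end{lemma}

From measure theory \cite{F69} we use the theorems of Lusin and Fubini, the Lebesgue measurability of projections of Borel sets, and the following facts.
\begin{itemize}
\item[(M1)] A locally Lipschitz mapping from an open subset of $\R^n$ to $\R^n$ is differentiable almost everywhere. It sends null sets, and the set where its Jacobian is singular, to null sets. Almost all of its fibers are at most countable.
\item[(M2)] Almost every point $\bar p$ of a closed set $P$ is a density point of $P$, and then $d(p,P)=o(\|p-\bar p\|)$.
\end{itemize}

``Definable'' refers to a fixed o-minimal structure on the real field, for instance that of semi-algebraic sets. We use the monotonicity theorem, definable choice and $C^2$ cell decomposition \cite{DM96}, together with the existence of Verdier stratifications. Below, $T_zX$ is the tangent space to a manifold $X$ at $z$.

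\begin{lemma}[\cite{L98}]\label{loi}
Given finitely many definable subsets of $\R^N$, there is a finite partition of $\R^N$ into definable $C^2$ submanifolds, called strata, such that each given set is a union of strata and the following holds. If $X\ne X'$ are strata, and $z_k\in X$ and $z_k'\in X'$ converge to the same point of $X$, then
\begin{itemize}
\item[\rm(w)] $d(\xi,T_{z_k'}X')=O(\|z_k'-z_k\|)$ uniformly for unit vectors $\xi\in T_{z_k}X$;
\item[\rm(b)] $d(z_k'-z_k,T_{z_k'}X')=o(\|z_k'-z_k\|)$.
\end{itemize}
\end{lemma}

Both conditions are preserved by $C^2$ diffeomorphisms of the ambient space.

\section{Subgradients of a definable function near a stratum}

In this section $\theta:\R^m\to\oR$ is proper, lsc and definable. The goal is Lemma~\ref{null}, which supplies the main exceptional set of Section 4. We split vectors of $\R^{m-l}\times\R^l$ as $u=(u^\pa,u^\perp)$.

The first lemma is a coordinate form of the projection formula of Bolte et al.\ \cite{BDLS07} and of its refinement through Verdier's condition in \cite{BHS,DDJ}. We include the proof because $\theta$ may be discontinuous.

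\begin{lemma}\label{chart}
There is a countable family of charts $(V,\Lambda,\theta_0)$, each consisting of an open definable set $V\subset\R^m$, a definable $C^2$ diffeomorphism $\Lambda$ of $V$ onto an open subset of some $\R^{m-l}\times\R^l$, and a definable $C^2$ function $\theta_0$ on $V$, with the following properties. Put
$$\vt:=(\theta-\theta_0)\circ\Lambda^{-1},\qquad M:=\{u\in\Lambda(V)\mid u^\perp=0\}.$$
\par$(i)$ The sets $\Lambda^{-1}(M)$ cover $\dom\theta$, and $\vt=0$ on $M$.
\par$(ii)$ The graph of $\vt$ is partitioned into finitely many definable $C^2$ strata. If $y\in\partial\vt(u)$, then $(y,-1)$ is normal at $(u,\vt(u))$ to the stratum containing that point.
\par$(iii)$ If $u_k\to\ou\in M$, $\vt(u_k)\to0$, and $y_k\in\partial\vt(u_k)$ is bounded, then
\begin{equation}\label{verdier}
y_k^\pa=O(\|u_k^\perp\|)\qquad\text{and}\qquad\vt(u_k)=\la y_k^\perp,u_k^\perp\ra+o(\|u_k^\perp\|).
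\end{equation}
\end{lemma}

\begin{proof}
Partition $\dom\theta$ into $C^2$ cells on which $\theta$ is $C^2$, and apply Lemma~\ref{loi} to the graphs of $\theta$ over these cells. Each stratum of $\gph\theta$ is then the graph of a $C^2$ function over a $C^2$ submanifold of $\R^m$. Cover this submanifold by countably many open boxes $V$ in which, after a permutation of coordinates, it is the graph $u^\perp=\omega(u^\pa)$ of a definable $C^2$ mapping. Put $\Lambda(u):=(u^\pa,u^\perp-\omega(u^\pa))$ and $\theta_0(u):=\theta(u^\pa,\omega(u^\pa))$. This gives $(i)$.

The diffeomorphism $(u,r)\mapsto(\Lambda(u),r-\theta_0(u))$ carries the strata to strata of $\gph\vt$ satisfying (w) and (b), one of which is $M\times\{0\}$. For a regular subgradient, $(ii)$ follows by differentiating along curves in the stratum in both directions. It passes to limiting subgradients by (w).

To prove $(iii)$, we may assume that all the points $z_k':=(u_k,\vt(u_k))$ lie in one stratum. If it is $M\times\{0\}$, then \eqref{verdier} follows from $(i)$ and $(ii)$. Otherwise put $z_k:=(u_k^\pa,0,0)$. By $(ii)$ and (b),
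$$\la y_k^\perp,u_k^\perp\ra-\vt(u_k)=o\big(\|u_k^\perp\|+|\vt(u_k)|\big).$$
Hence $\vt(u_k)=O(\|u_k^\perp\|)$, and the second relation holds. By $(ii)$ and (w), $y_k^\pa=O(\|z_k'-z_k\|)=O(\|u_k^\perp\|)$.
\end{proof}

Fix a chart. For $\ou\in M$, let $\mathcal B(\ou)$ be the set of all $(e,b)\in\R^l\times\R^l$ for which there are $y_k\in\partial\vt(u_k)$ with $u_k^\perp\ne0$ and
$$\Big(u_k,\ \vt(u_k),\ y_k,\ \frac{u_k^\perp}{\|u_k^\perp\|}\Big)\to\big(\ou,\,0,\,(0,b),\,e\big).$$
Thus $b$ is a limit of subgradients taken from the normal direction $e$. The graph of $\mathcal B$ is definable.

\begin{lemma}\label{isotropic}
Every definable $C^1$ curve $\tau\mapsto(e(\tau),b(\tau))$ in $\mathcal B(\ou)$ satisfies $\la e,\dot b\ra=0$.
\end{lemma}

\begin{proof}
By continuity, it suffices to show that every parameter interval has a subinterval on which the identity holds. For $r>0$ let $\Delta(\tau,r)$ be the infimum of
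$$\big\|\big(u,\vt(u),y,u^\perp/r\big)-\big(\ou,0,(0,b(\tau)),e(\tau)\big)\big\|$$
over all $y\in\partial\vt(u)$ with $\|u^\perp\|=r$. Then $\liminf_{r\downarrow0}\Delta(\tau,r)=0$, and by the monotonicity theorem this lower limit is a limit. Wherever $\Delta$ is finite, choose $(u,y)=(u,y)(\tau,r)$ definably so that it attains the infimum up to $r$.

By cell decomposition, the given interval contains an interval $[\tau_0,\tau_1]$ such that, on some rectangle $[\tau_0,\tau_1]\times(0,r_0)$, the mapping $(u,\vt(u),y)$ is defined and $C^1$, each of its coordinates is monotone in $\tau$, and $(u,\vt(u))$ stays in one stratum. Monotone functions converging pointwise to a continuous function on a compact interval converge uniformly. So, as $r\downarrow0$, the mapping $(u,\vt(u),y,u^\perp/r)$ converges uniformly in $\tau$, and consequently \eqref{verdier} holds uniformly in $\tau$. Monotonicity also shows that the total variation in $\tau$ of $u^\pa$ tends to zero, while that of $u^\perp/r$ stays bounded.

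Let $[\sigma_0,\sigma_1]\subset[\tau_0,\tau_1]$. By Lemma~\ref{chart}$(ii)$,
$$\Big[\frac{\vt(u)}r\Big]_{\sigma_0}^{\sigma_1}=\int_{\sigma_0}^{\sigma_1}\Big\la\frac{y^\pa}r,\partial_\tau u^\pa\Big\ra d\tau+\int_{\sigma_0}^{\sigma_1}\Big\la y^\perp,\partial_\tau\frac{u^\perp}r\Big\ra d\tau.$$
By \eqref{verdier}, the left side tends to $[\la b,e\ra]_{\sigma_0}^{\sigma_1}$ and the first integral tends to zero. In the second integral, $y^\perp$ may be replaced by $b$ with an error $o(1)$. Integration by parts then shows that its limit is $[\la b,e\ra]_{\sigma_0}^{\sigma_1}-\int_{\sigma_0}^{\sigma_1}\la e,\dot b\ra d\tau$. Thus $\int_{\sigma_0}^{\sigma_1}\la e,\dot b\ra d\tau=0$ for all $\sigma_0,\sigma_1$.
\end{proof}

For a nonempty compact convex set $K\subset\R^j$, let $K_d$ be the set of maximizers of $\la d,\cdot\ra$ over $K$.

\begin{lemma}\label{null}
Let $\ou\in M$, let $L:\R^j\to\R^l$ be linear and injective, and let $K\subset\R^j$ be nonempty, compact and convex. Then
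$$H(\ou,L,K):=\Big\{\beta+L^*b\ \Big|\ d\ne0,\ \beta\in K_d,\ \Big(\frac{Ld}{\|Ld\|},b\Big)\in\mathcal B(\ou)\Big\}$$
is a null subset of $\R^j$. It is empty if $j=0$.
\end{lemma}

\begin{proof}
Let $j\ge1$, and consider the definable set
$$\Sigma:=\{(d,L^*b)\mid d\ne0,\ (Ld/\|Ld\|,b)\in\mathcal B(\ou)\}.$$
Along a definable $C^1$ curve $(d,\gamma)$ in $\Sigma$, the vector $b$ can be chosen definably, hence $C^1$ off a finite set. By Lemma~\ref{isotropic}, $\la d,\dot\gamma\ra=\la Ld,\dot b\ra=0$ off that set. By continuity,
\begin{equation}\label{iso}
\la d,\dot\gamma\ra=0\quad\text{along every definable $C^1$ curve in }\Sigma.
\end{equation}

Call a set of pairs \emph{hypomonotone} if, for some $r\ge0$, any two of its elements satisfy $\la\gamma_1-\gamma_2,d_1-d_2\ra\ge-r\|d_1-d_2\|^2$. We claim that $\Sigma$ is a countable union of hypomonotone sets. Take a $C^2$ cell decomposition of $\Sigma$. Each cell is the image of a definable $C^2$ mapping $(d,\omega)\mapsto(d,\gamma(d,\omega))$ on $D\times(0,1)^q$, where $D$ is a $C^2$ cell of $\R^j$. By \eqref{iso}, the function $\la d,\gamma(d,\omega)\ra$ does not depend on $\omega$, and its derivative in a direction $\xi\in T_dD$ equals $\la\gamma(d,\omega),\xi\ra$. So, for a fixed $\omega_0$, the vector $\gamma(d,\omega)-\gamma(d,\omega_0)$ is normal to $D$ at $d$. Locally on $D$, the mapping $\gamma(\cdot,\omega_0)$ is Lipschitz, and $\la\zeta,d_1-d_2\ra=O(\|\zeta\|\,\|d_1-d_2\|^2)$ for every normal $\zeta$ at $d_1$. Localizing in $d$ and bounding the normal vector proves the claim.

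Since $d\mapsto K_d$ is monotone, the set
$$\Gamma:=\{(d,\beta+\gamma)\mid(d,\gamma)\in\Sigma,\ \beta\in K_d\}$$
is also a countable union of hypomonotone sets. On such a set with constant $r$, the Minty mapping $(d,w)\mapsto w+(r+1)d$ has a Lipschitz inverse. Extend the $w$-component of this inverse to a Lipschitz mapping on $\R^j$ and apply (M1). It follows that, for almost every $w$, there are at most countably many $d$ with $(d,w)\in\Gamma$. But if $w\in H(\ou,L,K)$, these vectors $d$ contain a whole ray.
\end{proof}

\section{Generic quadratic growth and strong metric subregularity of the subdifferential}

Throughout this section $f=\psi+\theta\circ F$ is proper, and we assume:
\begin{itemize}
\item[(H1)] $\psi:\R^n\to\oR$ is lsc and prox-regular at every $x$ for every $a\in\partial\psi(x)$;
\item[(H2)] $\theta:\R^m\to\oR$ is lsc and definable;
\item[(H3)] $F:\R^n\to\R^m$ is $C^{1,1}$.
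\end{itemize}
Condition (H1) holds, in particular, for all lsc convex or weakly convex functions. The \emph{basic qualification condition} at $\ox\in\dom f$ is
\begin{equation}\label{QC}
y\in\partial^\infty\theta(F(\ox)),\quad-\nabla F(\ox)^*y\in\partial^\infty\psi(\ox)\quad\Longrightarrow\quad y=0.
\end{equation}
It is automatic if $\theta$ is locally Lipschitz, or if $\psi$ is locally Lipschitz and $F$ is the identity.

By a \emph{triple} we mean $(x,a,y)$ with $a\in\partial\psi(x)$ and $y\in\partial\theta(F(x))$. Its \emph{value} is $a+\nabla F(x)^*y$. Triples $(x_k,a_k,y_k)$ converge \emph{attentively} to $(\ox,\bar a,\bar y)$ if they converge and, in addition, $\psi(x_k)\to\psi(\ox)$ and $\theta(F(x_k))\to\theta(F(\ox))$. The following proposition is the core of the paper. It needs no qualification condition.

\begin{proposition}\label{core}
There is a null set $N_0\subset\R^n$ with the following property. If triples $(x_k,a_k,y_k)$ with values $v_k$ converge attentively to a triple $(\ox,\bar a,\bar y)$ with value $\ov\notin N_0$, then
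\begin{equation}\label{coreeq}
x_k-\ox=O(\|v_k-\ov\|)\qquad\text{and}\qquad f_{\ov}(x_k)-f_{\ov}(\ox)=O(\|v_k-\ov\|^2).
\end{equation}
\end{proposition}

\begin{proof}
\emph{Step 1: countably many local models.} Let $(\ox,\bar a,\bar y)$ be a triple. Take a chart from Lemma~\ref{chart} with $F(\ox)\in\Lambda^{-1}(M)$, and let $j$ be the rank of $\nabla(\Lambda^\perp\circ F)(\ox)$. Let $\Phi$ be a mapping into $\R^{n-j}\times\R^j$ whose first $n-j$ components are coordinate functions and whose last $j$ components are components of $\Lambda^\perp\circ F$, chosen so that $\nabla\Phi(\ox)$ is invertible. Choose an integer $r$ and open rational balls $U\ni\ox$ and $W\ni(\ox,\psi(\ox),\bar a)$ such that:
\begin{itemize}
\item $F({\rm cl}\,U)\subset V$, and $\Phi$ is bi-Lipschitz with invertible Jacobian on ${\rm cl}\,U$;
\item $\psi$ satisfies \eqref{prox} whenever $x,x'\in U$ and $(x,\psi(x),a)\in[\psi]\cap W$.
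\end{itemize}
Call the chart together with $\Phi,U,W,r$ a \emph{model} for the triple. Only countably many models occur. It therefore suffices to fix one, and to find a null set that works for all limit triples having this model.

For $x,x'\in U$ and any vector $v$, Taylor's formula gives
\begin{equation}\label{taylor}
\la\nabla\Phi(x)^{-*}v,\Phi(x')-\Phi(x)\ra=\la v,x'-x\ra+O(\|v\|\,\|x'-x\|^2),
\end{equation}
where $-*$ denotes the inverse transpose. On $\Phi(U)$ put $\chi:=(\psi+\theta_0\circ F)\circ\Phi^{-1}+\frac\lambda2\|\cdot\|^2$. For $x\in U$ and $(x,\psi(x),a)\in[\psi]\cap W$ put
$$(\alpha,\beta):=\nabla\Phi(x)^{-*}\big(a+\nabla(\theta_0\circ F)(x)\big)+\lambda\Phi(x).$$
By \eqref{prox}, \eqref{taylor} and the $C^{1,1}$ regularity of $\theta_0\circ F$, we can fix $\lambda$ so large that all the affine functions $\chi(\Phi(x))+\la(\alpha,\beta),\cdot-\Phi(x)\ra$ minorize $\chi$ on $\Phi(U)$. Their slopes are bounded. So their supremum $c$ is a finite Lipschitz convex function on $\R^n$, and for each such $(x,a)$ we have $c(\Phi(x))=\chi(\Phi(x))$ and $(\alpha,\beta)\in\partial c(\Phi(x))$.

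Define the $C^{1,1}$ mappings $G:=\Lambda\circ F\circ\Phi^{-1}$ and $E:=G^\perp$. Define also
$$\mathcal T(x,v):=\big(\Phi(x),\ \nabla\Phi(x)^{-*}v+\lambda\Phi(x)\big),$$
which is a locally bi-Lipschitz bijection of $U\times\R^n$ onto $\Phi(U)\times\R^n$. Let $(x,a,y)$ be a triple with value $v$, with $x\in U$ and $(x,\psi(x),a)\in W$. Write $\mathcal T(x,v)=((s,t),(\nu,w))$, where $s,\nu\in\R^{n-j}$ and $t,w\in\R^j$, and put $\eta:=\nabla\Lambda(F(x))^{-*}(y-\nabla\theta_0(F(x)))$. Then
\begin{gather}
(\nu,w)=(\alpha,\beta)+\nabla G(s,t)^*\eta,\qquad(\alpha,\beta)\in\partial c(s,t),\qquad\eta\in\partial\vt(G(s,t)),\label{kkt}\\
f(x)+\tfrac\lambda2\|(s,t)\|^2=c(s,t)+\vt(G(s,t)).\label{val}
\end{gather}

\emph{Step 2: the exceptional set.} Let $S:\R^{n-j}\to\R^{n-j}$ be the proximal mapping of the convex function $c(\cdot,0)$. It is Lipschitz, and $S(s+\alpha)=s$ whenever $\alpha$ is a subgradient of $c(\cdot,0)$ at $s$. Put
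\begin{align*}
K(p)&:=\{\beta\in\R^j\mid(p-S(p),\beta)\in\partial c(S(p),0)\},\\
P&:=\{p\mid(S(p),0)\in\Phi(U),\ E(S(p),0)=0,\ \nabla_sE(S(p),0)=0\}.
\end{align*}
The sets $K(p)$ are compact and convex, and they are nonempty by the convex chain rule. The mapping $K$ is bounded and has closed graph, so it is Borel measurable for the Hausdorff metric. By Lusin's theorem, $P$ is, up to a null set, a countable union of compact subsets on each of which $K$ is continuous. Let $P_0\subset P$ be the union of the sets of density points of these compact subsets. Then $P\setminus P_0$ is null. If $j=n$, the variable $p$ is absent and we put $P_0:=P$.

For $p\in P$, the matrix $L(p):=\nabla_tE(S(p),0)$ is injective, because the components of $t$ are among those of $E$. Put $H(p):=H(G(S(p),0),L(p),K(p))$. The set $\{(p,w)\mid p\in P,\ w\in H(p)\}$ is the projection of a Borel set in the variables $(p,w,d,\beta,b)$, so it is measurable. By Lemma~\ref{null} and Fubini's theorem it is null. Hence so is
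$$\mathcal E:=\{(p,w)\in P\times\R^j\mid p\notin P_0\ \text{ or }\ w\in H(p)\}.$$

On the open subset of $\R^n$ where $(S(p),0)\in\Phi(U)$, define the locally Lipschitz mapping
$$Z(p,w)=\big(Z_x(p,w),Z_v(p,w)\big):=\mathcal T^{-1}\big((S(p),0),(p-S(p),w)\big).$$
The exceptional set of the model is the image under $Z_v$ of the union of $\mathcal E$, the set where $Z$ is not differentiable, and the set where $\nabla Z_v$ is singular. It is null by (M1).

\emph{Step 3: the distance to the stratum.} Consider a sequence as in the statement whose limit has the fixed model, with $\ov$ outside the exceptional set. We may assume that $\rho_k:=\|x_k-\ox\|+\|v_k-\ov\|>0$. For large $k$, relations \eqref{kkt} and \eqref{val} apply, and all the quantities in them converge. We mark them by the index $k$ and their limits by a bar.

We have $\bar t=0$ and $E(\bar s,0)=0$. The matrix $\nabla E(\bar s,0)$ has rank $j$ and contains the rows of $(0,I_j)$, so $\nabla_sE(\bar s,0)=0$. Write $E_k:=E(s_k,t_k)$. By \eqref{verdier} and \eqref{kkt},
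\begin{equation}\label{tang}
\eta_k^\pa=O(\|E_k\|),\qquad\nu_k=\alpha_k+\nabla_sE(s_k,t_k)^*\eta_k^\perp+O(\|E_k\|).
\end{equation}
Hence $\bar\eta^\pa=0$, $\bar\nu=\bar\alpha$ and $\alpha_k-\bar\alpha=O(\rho_k)$. Put $p_k:=s_k+\alpha_k$ and $\bar p:=\bar s+\bar\alpha$. Then $S(\bar p)=\bar s$ and $\bar p\in P$. With $L:=L(\bar p)$,
$$\bar\beta\in K(\bar p),\qquad\bar w=\bar\beta+L^*\bar\eta^\perp,\qquad Z(\bar p,\bar w)=(\ox,\ov),\qquad p_k-\bar p=O(\rho_k).$$
In particular $(\bar p,\bar w)\notin\mathcal E$. By (M2) there are $\hat p_k\in P$ such that
$$p_k-\hat p_k=o(\rho_k)\qquad\text{and}\qquad K(\hat p_k)\to K(\bar p).$$
Put $\hat s_k:=S(\hat p_k)$.

Given $\beta\in K(\bar p)$, choose $\hat\beta_k\in K(\hat p_k)$ with $\hat\beta_k\to\beta$. Monotonicity of $\partial c$ at the points $(s_k,t_k)$ and $(\hat s_k,0)$ gives
$$0\le\big\la s_k-\hat s_k,\ (p_k-\hat p_k)-(s_k-\hat s_k)\big\ra+\la t_k,\beta_k-\hat\beta_k\ra.$$
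Therefore
\begin{equation}\label{key}
\|s_k-\hat s_k\|^2\le\|p_k-\hat p_k\|^2+2\la t_k,\beta_k-\hat\beta_k\ra=2\la t_k,\bar\beta-\beta\ra+o(\rho_k^2+\|t_k\|).
\end{equation}
The choice $\beta=\bar\beta$ yields
\begin{equation}\label{sk}
\|s_k-\hat s_k\|^2=o(\rho_k^2+\|t_k\|).
\end{equation}
Since $\hat p_k\in P$, both $E$ and $\nabla_sE$ vanish at $(\hat s_k,0)$. As $E$ is $C^{1,1}$, we get $E(s_k,0)=O(\|s_k-\hat s_k\|^2)$, and so
\begin{equation}\label{Ek}
E_k=E(s_k,0)+Lt_k+o(\|t_k\|)=Lt_k+o(\rho_k^2+\|t_k\|).
\end{equation}

We claim that $t_k=o(\rho_k^2)$. If not, then along a subsequence $\rho_k^2=O(\|t_k\|)$ and $t_k/\|t_k\|\to d$. Dividing \eqref{key} by $\|t_k\|$ gives $\la d,\bar\beta-\beta\ra\ge0$ for every $\beta\in K(\bar p)$, that is, $\bar\beta\in K(\bar p)_d$. By \eqref{Ek}, $E_k\ne0$ for large $k$ and $E_k/\|E_k\|\to Ld/\|Ld\|$. Thus $(Ld/\|Ld\|,\bar\eta^\perp)\in\mathcal B(G(\bar s,0))$. It follows that $\bar w\in H(\bar p)$, which contradicts $(\bar p,\bar w)\notin\mathcal E$.

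The claim, together with \eqref{sk}, \eqref{Ek} and $\nabla_sE(\hat s_k,0)=0$, gives
\begin{equation}\label{all}
t_k=o(\rho_k^2),\qquad s_k-\hat s_k=o(\rho_k),\qquad E_k=o(\rho_k^2),\qquad\nabla_sE(s_k,t_k)=o(\rho_k).
\end{equation}

\emph{Step 4: the two estimates.} By \eqref{tang} and \eqref{all}, $\nu_k=\alpha_k+o(\rho_k)=\hat p_k-\hat s_k+o(\rho_k)$. Put $q_k:=(\hat p_k,w_k)$ and $\bar q:=(\bar p,\bar w)$. Then $q_k-\bar q=O(\rho_k)$ and, since $\mathcal T^{-1}$ is locally Lipschitz,
$$(x_k,v_k)=Z(q_k)+o(\rho_k)=(\ox,\ov)+\nabla Z(\bar q)(q_k-\bar q)+o(\rho_k).$$
The matrix $\nabla Z_v(\bar q)$ is invertible, so $q_k-\bar q=O(\|v_k-\ov\|)+o(\rho_k)$. Hence $\rho_k=O(\|v_k-\ov\|)+o(\rho_k)$, that is, $\rho_k=O(\|v_k-\ov\|)$. This proves the first estimate in \eqref{coreeq}.

By convexity, $c(s_k,t_k)-c(\bar s,0)$ lies between $\la\bar\alpha,s_k-\bar s\ra+\la\bar\beta,t_k\ra$ and $\la\alpha_k,s_k-\bar s\ra+\la\beta_k,t_k\ra$. Since $t_k=o(\rho_k^2)$, both numbers equal $\la(\bar\nu,\bar w),(s_k-\bar s,t_k)\ra+O(\rho_k^2)$. Moreover, $\vt(G(s_k,t_k))=O(\|E_k\|)=o(\rho_k^2)$ by \eqref{verdier}. Now \eqref{val} and \eqref{taylor} give
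$$f(x_k)-f(\ox)=\la\nabla\Phi(\ox)^{-*}\ov,\Phi(x_k)-\Phi(\ox)\ra+O(\rho_k^2)=\la\ov,x_k-\ox\ra+O(\rho_k^2),$$
which proves the second estimate.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{main}
Under {\rm(H1)--(H3)} there is a null set $N\subset\R^n$ such that the following assertions hold for every $\ov\notin N$ and every $\ox$ satisfying $\ov\in\partial f(\ox)$ and \eqref{QC}.
\par$(i)$ There are $\kappa,\ve>0$ such that
\begin{equation}\label{EB}
\|x-\ox\|\le\kappa\|v-\ov\|\qquad\text{and}\qquad|f_{\ov}(x)-f_{\ov}(\ox)|\le\kappa\|v-\ov\|^2
\end{equation}
whenever $v\in\partial f(x)$, $\|x-\ox\|\le\ve$ and $|f_{\ov}(x)-f_{\ov}(\ox)|\le\ve$.
\par$(ii)$ There is a matrix $A$ such that $x-\ox=A(v-\ov)+o(\|v-\ov\|)$ as $(x,f(x),v)\to(\ox,f(\ox),\ov)$ in $[f]$.

\noindent In particular, $f_{\ov}$ has the KL property with exponent $1/2$ at $\ox$. If $f$ is subdifferentially continuous at $\ox$ for $\ov$, then $\partial f$ is strongly metrically subregular at $\ox$ for $\ov$.
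\end{theorem}

\begin{proof}
Suppose that $(i)$ fails for some $\ov\notin N_0$. Then there are $(x_k,f(x_k),v_k)\in[f]$ violating \eqref{EB} with $\kappa=k$ and $\ve=1/k$. These points converge to $(\ox,f(\ox),\ov)$. Since $\psi$ and $\theta\circ F$ are lsc, we have $\psi(x_k)\to\psi(\ox)$ and $\theta(F(x_k))\to\theta(F(\ox))$.

By outer semicontinuity of horizon subdifferentials \cite[Proposition 8.7]{RW98}, condition \eqref{QC} holds at $x_k$ for large $k$. Apply \cite[Proposition 10.5 and Theorem 10.6]{RW98} to the composition of $(x,u)\mapsto\psi(x)+\theta(u)$ with $x\mapsto(x,F(x))$. It follows that $v_k$ is the value of a triple $(x_k,a_k,y_k)$. The vectors $y_k$ are bounded, since otherwise a cluster point of $y_k/\|y_k\|$ would violate \eqref{QC}. So a subsequence converges attentively to a triple with value $\ov$. This contradicts Proposition~\ref{core} and proves $(i)$.

We deduce $(ii)$ from $(i)$ by the argument of Stepanov's differentiability theorem. For an integer $i\ge1$, let $Y_i$ be the set of those $(\hat x,f(\hat x),\hat v)\in[f]$ for which $\|x-\hat x\|\le i\|v-\hat v\|$ holds at all points $(x,f(x),v)\in[f]$ within distance $1/i$. Split each $Y_i$ into countably many pieces of diameter less than $1/(2i)$. On a piece, $\hat x=\xi(\hat v)$ for a Lipschitz mapping $\xi$ defined on some set $D\subset\R^n$. Extend $\xi$ to a Lipschitz mapping on $\R^n$. Let $N$ consist of $N_0$ and, for every piece, of the points of $D$ at which $\xi$ is not differentiable or which are not density points of ${\rm cl}\,D$. Then $N$ is null.

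Let $\ov\notin N$. By $(i)$, the point $(\ox,f(\ox),\ov)$ lies in a piece of some $Y_i$. For $(x,f(x),v)\in[f]$ tending to it, (M2) provides $\hat v\in D$ with $v-\hat v=o(\|v-\ov\|)$. The point of the piece over $\hat v$ is eventually within $1/i$ of $(x,f(x),v)$, so $\|x-\xi(\hat v)\|\le i\|v-\hat v\|$. This gives $(ii)$ with $A:=\nabla\xi(\ov)$.

The second inequality in \eqref{EB} is the KL inequality. Under subdifferential continuity, the first holds for all $(x,v)\in\gph\partial f$ near $(\ox,\ov)$. For $v$ bounded away from $\ov$, it holds trivially once $x$ is close enough to $\ox$.
\end{proof}

To treat minimizers we need a standard consequence of Lemma~\ref{alex} and conjugacy. It does not use the structure of $f$.

\begin{lemma}\label{minim}
Let $f$ be any proper lsc function on $\R^n$. For almost every $\ov$ and every local minimizer $\ox\in\dom f$ of $f_{\ov}$, there is a symmetric positive semidefinite matrix $Q$, with pseudoinverse $Q^\dagger$, such that:
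\par$(i)$ for small $z$ there are points $x(z)=\ox+Qz+o(\|z\|)$ with $\ov+z\in\partial f(x(z))$ and $f(x(z))\to f(\ox)$ as $z\to0$;
\par$(ii)$ $f$ is twice epi-differentiable at $\ox$ for $\ov$, and $d^2f(\ox|\ov)(w)$ equals $\la w,Q^\dagger w\ra$ for $w\in\rge Q$ and $\infty$ otherwise. In particular, ${\rm QG}(f_{\ov};\ox)=1/\|Q\|\in(0,\infty]$.
\end{lemma}

\begin{proof}
For each closed rational ball $B$ meeting $\dom f$, the function $g(v):=\max_{x\in B}\{\la v,x\ra-f(x)\}$ is finite and convex. Discard the null sets that Lemma~\ref{alex} assigns to these functions. Choose $B$ so that $\ox\in{\rm int}\,B$ minimizes $f_{\ov}$ on $B$, and let $x(z)$ minimize $f_{\ov+z}$ on $B$. Then $\ox=\nabla g(\ov)$ and $x(z)\in\partial g(\ov+z)$. So $x(z)=\ox+Qz+o(\|z\|)$, and $x(z)\in{\rm int}\,B$ for small $z$.

For $x\in B$ we have $f(x)\ge\la\ov+z,x\ra-g(\ov+z)$, that is,
$$f_{\ov}(x)-f_{\ov}(\ox)\ge\la z,x-\ox\ra-\tfrac12\la z,Qz\ra+o(\|z\|^2).$$
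The remainder does not depend on $x$, and equality holds at $x=x(z)$. This yields $(i)$. Replacing $z$ by $tz$ and $x$ by $\ox+tw'$, we obtain
$$d^2f(\ox|\ov)(w)\ge\sup_z\{2\la z,w\ra-\la z,Qz\ra\},$$
and the right side is the function in $(ii)$. For $w=Qz$, the second-order quotients converge to this value along $w_t:=(x(tz)-\ox)/t\to w$. This proves twice epi-differentiability and the formula. The last statement follows from \eqref{qg}.
\end{proof}

\begin{theorem}\label{equiv}
Under {\rm(H1)--(H3)}, the following holds for almost every $\ov$. Let $\ov\in\partial f(\ox)$, let \eqref{QC} hold, and let $f$ be subdifferentially continuous at $\ox$ for $\ov$. Then these assertions are equivalent:
\par$(i)$ $\ox$ is a local minimizer of $f_{\ov}$.
\par$(ii)$ $f_{\ov}$ has quadratic growth at $\ox$.
\par$(iii)$ $\ox$ is a local minimizer of $f_{\ov}$, and $\partial f$ is strongly metrically subregular at $\ox$ for $\ov$.
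\par$(iv)$ $\ov\in\partial_pf(\ox)$, and $\la z,w\ra>0$ whenever $w\ne0$ and $z\in D\partial f(\ox|\ov)(w)$.
\par$(v)$ $\ov\in\partial_pf(\ox)$, and there is $\sigma>0$ such that $\la z,w\ra\ge\sigma\|w\|^2$ whenever $z\in D\partial f(\ox|\ov)(w)$.
\par$(vi)$ $d^2f(\ox|\ov)(w)>0$ for all $w\ne0$.

\noindent When they hold, $f$ is twice epi-differentiable at $\ox$ for $\ov$, the matrix $A$ of Theorem~\ref{main} is symmetric and positive semidefinite, and
\begin{gather}
D\partial f(\ox|\ov)(w)=\partial\big(\tfrac12d^2f(\ox|\ov)\big)(w)=\{z\mid Az=w\},\label{PR}\\
{\rm QG}(f_{\ov};\ox)=\frac1{\|A\|}=\inf\Big\{\frac{\la z,w\ra}{\|w\|^2}\ \Big|\ w\ne0,\ z\in D\partial f(\ox|\ov)(w)\Big\}.\label{modulus}
\end{gather}
\end{theorem}

\begin{proof}
Take $\ov$ outside the null sets of Theorem~\ref{main} and Lemma~\ref{minim}, and assume $(i)$. These two results give $(iii)$, $(vi)$ and twice epi-differentiability. Applying Theorem~\ref{main}$(ii)$ to the points $x(z)$ shows that $A=Q$. By subdifferential continuity and Theorem~\ref{main}$(ii)$, every tangent vector to $\gph\partial f$ at $(\ox,\ov)$ has the form $(Az,z)$. By Lemma~\ref{minim}$(i)$, every such vector is tangent. Together with Lemma~\ref{minim}$(ii)$, this proves \eqref{PR} and \eqref{modulus}. Since $(i)$ implies $\ov\in\partial_pf(\ox)$, we obtain $(v)$.

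The implications $(v)\Rightarrow(iv)$, $(ii)\Rightarrow(i)$ and $(iii)\Rightarrow(i)$ are trivial. Finally, $(iv)\Rightarrow(i)$ is Lemma~\ref{chnt}, and $(ii)\Leftrightarrow(vi)$ follows from \eqref{qg} and the lower semicontinuity of $d^2f(\ox|\ov)$.
\end{proof}

\begin{remark}
The first equality in \eqref{PR} is the Poliquin--Rockafellar formula \cite[Theorem 13.40]{RW98}, obtained here without prox-regularity of $f$. In contrast with \cite{CHNT21,CTT}, twice epi-differentiability is a conclusion. Subdifferential continuity holds, for example, if $f$ is continuous relative to its domain. In that case, if \eqref{QC} holds on $\dom f$, Theorem~\ref{main} also shows that for almost every $\ov$ each bounded level set of $f_{\ov}$ contains only finitely many stationary points, since they form a compact discrete set.
\end{remark}

We next consider the abstract descent scheme of Attouch, Bolte and Svaiter \cite{ABS13}, which includes proximal, forward-backward and regularized Gauss--Seidel methods. Its usual analysis assumes a KL inequality, and a linear rate requires the exponent $1/2$.

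\begin{corollary}\label{linear}
Assume {\rm(H1)--(H3)}, let \eqref{QC} hold on $\dom f$, and let $\ov\notin N$. Suppose that points $x_k\in\dom f$ satisfy, for some $\sigma,\ell>0$,
$$f_{\ov}(x_{k+1})+\sigma\|x_{k+1}-x_k\|^2\le f_{\ov}(x_k),\qquad d(\ov,\partial f(x_{k+1}))\le\ell\|x_{k+1}-x_k\|,$$
and that $(x_k,f(x_k))$ has a cluster point of the form $(\ox,f(\ox))$. Then $\ov\in\partial f(\ox)$, the values $f_{\ov}(x_k)$ converge Q-linearly to $f_{\ov}(\ox)$, and $x_k$ converges R-linearly to $\ox$.
\end{corollary}

\begin{proof}
The numbers $e_k:=f_{\ov}(x_k)-f_{\ov}(\ox)$ decrease to zero. So $x_{k+1}-x_k\to0$, and hence $\ov\in\partial f(\ox)$. Take $\kappa,\ve$ from Theorem~\ref{main}. If $k$ is large and $\|x_k-\ox\|\le\ve/2$, then \eqref{EB} applies at $x_{k+1}$ and gives $\|x_{k+1}-\ox\|\le\kappa\ell\|x_{k+1}-x_k\|\le\ve/2$. By induction, \eqref{EB} applies for all large $k$. Therefore
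$$e_{k+1}\le\frac{\kappa\ell^2}\sigma(e_k-e_{k+1})\qquad\text{and}\qquad\|x_{k+1}-\ox\|\le\kappa\ell\sqrt{e_k/\sigma},$$
which gives both rates.
\end{proof}

\begin{example}[The exceptional set cannot be removed]\label{ex1}
Let $\theta=0$ and $\psi(x)=x^2(2+\sin(5\log|x|))$, with $\psi(0)=0$. This function is $C^{1,1}$ and has quadratic growth at $0$. Its derivative
$$\psi'(x)=x\big(4+2\sin(5\log|x|)+5\cos(5\log|x|)\big)$$
has zeros accumulating at $0$, because $\sqrt{29}>4$. So strong metric subregularity fails for $\ov=0$.
\end{example}

\begin{example}[Tilting does not restore prox-regularity]\label{ex2}
Let $C\subset[0,1]$ be a nowhere dense compact set of positive measure, and let $d_C$ be the distance to $C$. Put
$$\psi(x):=x_2^2+\max\{0,\,x_1-d_C(x_2)^2\},\qquad f(x):=\psi(x)-\tfrac14|x_1|.$$
The function $\psi$ is convex, since $x_2^2-d_C(x_2)^2=\max_{c\in C}(2cx_2-c^2)$. If $\tau\notin C$ is not the midpoint of a gap of $C$, then
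$$\partial f\big(d_C(\tau)^2,\tau\big)=\big\{\big(\lambda-\tfrac14,\ 2\tau-2\lambda d_C(\tau)d_C'(\tau)\big)\ \big|\ \lambda\in[0,1]\big\}.$$
Letting $\tau\to c\in C$, we see that every $\ov=(\ov_1,2c)$ with $|\ov_1|<1/4$ belongs to $\partial f(0,c)$. It is a limit of subgradients taken off the stratum $\{x_1=0\}$. On the other hand, $f_{\ov}(-t,c)-f_{\ov}(0,c)=(\ov_1-\frac14)t$ for $t>0$, so $\ov\notin\widehat\partial f(0,c)$. Hence $f$ is not prox-regular at $(0,c)$ for $\ov$. These vectors $\ov$ form a set of positive measure. Thus the generic prox-regularity and strict complementarity of \cite[Corollary 4.8]{DIL16} both fail for the class \eqref{model}.
\end{example}

\section{Differences of convex functions}

This section shows that (H2) cannot be replaced by concavity of $\theta$, and that (H3) cannot be relaxed to allow convex $C^1$ components.

\begin{theorem}\label{dc}
For every $\ve\in(0,1)$ there are convex $C^1$ functions $g,h:\R^2\to\R$ and a set $\Omega\subset(0,1)^2$ of measure at least $1-\ve$ such that $f:=g-h$ has the following property. For each $v\in\Omega$, the function $f_v$ has a unique global minimizer $\ox$, it has quadratic growth there, and there are points $x^j\to\ox$ with $x^j\ne\ox$ and
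$$\|\nabla f(x^j)-v\|\le\|x^j-\ox\|^j\qquad\text{for all }j\ge1.$$
In particular, $\nabla f$ is not strongly metrically subregular at $\ox$ for $v$, and $f_v$ has no KL exponent at $\ox$.
\end{theorem}

\begin{proof}
\emph{Step 1: the scales.} Put $\delta_0:=1$ and $U_1:=(0,1)$. Given $\delta_{j-1}$ and the open set $U_j$, choose a finite set $Z_j\subset U_j$ such that every point of $U_j$ is within $(\delta_{j-1}/4)^j$ of $Z_j$. Choose $\omega_j\in(0,1)$ so small that the intervals $[z-\omega_j,z+\omega_j]$, $z\in Z_j$, are disjoint, lie in $U_j$, and have total length at most $2^{-j}\ve$. Remove them from $U_j$ to obtain $U_{j+1}$, and put $\delta_j:=\min\{\delta_{j-1}/16,\,\omega_j^2\}$. The set $U_\infty:=\bigcap_jU_j$ has measure at least $1-\ve$.

Build a Cantor set from $[0,1]$, the interval of generation $0$. Each interval of generation $j-1$ has four equally spaced closed children of length $\delta_j$, the outer two sharing an endpoint with it. Distinct children are at distance at least $\delta_{j-1}/4$. Let $C_j$ be the union of the $4^j$ intervals of generation $j$, and let $\mu$ be the atomless probability measure giving each of them mass $4^{-j}$. Let $\phi$ be the convex $C^1$ function that vanishes on $(-\infty,0]$ and satisfies $\phi''=\mu$.

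\emph{Step 2: the function.} For $j\ge1$, let $b_j$ be the $C^1$ function that vanishes on $(-\infty,0]$ and is determined as follows: in each interval $J$ of generation $j$, we require $b_j''=16\mu$ on the first and fourth children and $b_j''=-16\mu$ on the second and third, and $b_j''=0$ elsewhere. The restrictions of $\mu$ to the four children are translates of one another, by multiples of some $\tau>0$. So the contribution of $J$ to $b_j$ is
$$16\big[u(s)-u(s-\tau)-u(s-2\tau)+u(s-3\tau)\big],$$
where $u$ is convex, zero to the left of the first child and affine to the right of it. This expression is nonnegative and vanishes outside $J$. Consequently
\begin{equation}\label{bj}
0\le b_j\le4^{1-j}\delta_j,\qquad|b_j'|\le4^{1-j}\mathbf 1_{C_j},
\end{equation}
and $b_j'$ takes both values $\pm4^{1-j}$ in every interval of generation $j$.

Fix a $C^2$ function $\chi:\R\to[0,1]$ supported in $[-1,1]$ with $\chi(0)=1$, and let $m$ bound $|\chi'|$ and $|\chi''|$. Put $c_j(t):=\sum_{z\in Z_j}\chi((t-z)/\omega_j)$. The functions $c_j$ have pairwise disjoint supports. Define
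$$f(s,t):=\phi(s)+\tfrac12t^2+\sum_{j\ge1}b_j(s)c_j(t).$$
By \eqref{bj} and $\delta_j\le\omega_j^2$, the series converges uniformly together with its gradient. So $f$ is $C^1$.

\emph{Step 3: the decomposition.} Put $k_j:=2^j16^{1-j}m^2\omega_j^{-2}\mathbf 1_{C_j}$. Since $C_j$ has length $4^j\delta_j$, we have $\int k_j\le16m^22^{-j}$. For every $\xi\in\R^2$, in the sense of distributions,
$$\sum_{j\le i}b_j''c_j\ge-16\,\mu\otimes dt,\qquad2b_j'c_j'\xi_1\xi_2\ge-k_j(s)\xi_1^2-2^{-j}\xi_2^2,\qquad b_jc_j''\ge-4^{1-j}m.$$
Let $\gamma$ be a convex function whose second derivative is the finite atomless measure $16\mu+\sum_jk_j\,ds$, and put
$$h(s,t):=\gamma(s)+\tfrac12(1+2m)t^2.$$
Then $h$ is convex and $C^1$. The three inequalities show that $h+\sum_{j\le i}b_jc_j$ has a positive semidefinite distributional Hessian, so it is convex for every $i$. Letting $i\to\infty$, we see that $g:=f+h$ is convex and $C^1$.

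\emph{Step 4: the minimizers.} Let $\Omega$ be the set of all $v\in(0,1)\times U_\infty$ that lie outside the null set of Lemma~\ref{minim} and have $v_1$ irrational. Fix $v\in\Omega$. Since $\phi'$ is rational off the Cantor set, the equation $\phi'(\bar s)=v_1$ has a unique solution, and $\bar s$ belongs to the Cantor set. We have $f(s,t)\ge\phi(s)+t^2/2$, with equality for $t=v_2$. So $\ox:=(\bar s,v_2)$ is the unique minimizer of $f_v$. Quadratic growth holds by Lemma~\ref{minim}.

Let $I$ be the interval of generation $j-1$ containing $\bar s$, and let $J$ be a child of $I$ not containing $\bar s$. On $I$ we have $|\phi'-v_1|\le\mu(I)=4^{1-j}$. Since $b_j'$ takes both values $\pm4^{1-j}$ in $J$, there is $s_j\in J$ with $\phi'(s_j)+b_j'(s_j)=v_1$. Choose $z_j\in Z_j$ with $|z_j-v_2|\le(\delta_{j-1}/4)^j$, and put $x^j:=(s_j,z_j)$.

At $z_j$ we have $c_j=1$ and $c_j'=0$, while $c_i=c_i'=0$ for $i\ne j$. Hence $\nabla f(x^j)=(v_1,z_j)$. Since $\delta_{j-1}/4\le|s_j-\bar s|\le\delta_{j-1}$, we get $x^j\to\ox$, $x^j\ne\ox$ and
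$$\|\nabla f(x^j)-v\|\le(\delta_{j-1}/4)^j\le\|x^j-\ox\|^j.$$
By quadratic growth, $\|\nabla f_v(x^j)\|$ tends to zero faster than every power of $f_v(x^j)-f_v(\ox)$.
\end{proof}

\begin{remark}
The function just constructed is twice differentiable in the extended sense almost everywhere, by \cite[Theorem 13.51]{RW98}. It is also twice epi-differentiable at $\ox$ for every $v\in\Omega$, by Lemma~\ref{minim}. Neither property yields generic subregularity. The minimizers for $v\in\Omega$ all lie in a null set, on which the hypotheses of \cite{CTT} fail.
\end{remark}

\section{Conclusion}

We have proved a theorem of Sard type for sums of a prox-regular function and a definable function composed with a $C^{1,1}$ mapping. For almost every tilt, qualified stationary points satisfy a linear error bound and the KL inequality with exponent $1/2$. Under subdifferential continuity, the primal and subdifferential characterizations of quadratic growth then agree, with the same exact modulus. The exceptional null set cannot be removed, and the theorem does not extend to differences of convex functions.

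One intermediate case remains open: the compositions $\theta(F_1,\dots,F_m)$ in which the $F_i$ are arbitrary convex functions and $\theta$ is semi-algebraic and nondecreasing in each variable. Theorem~\ref{dc} shows that monotonicity could not simply be dropped there. Our proof does not cover this case, because \eqref{Ek} and \eqref{all} use the Lipschitz continuity of the inner Jacobian.

\begin{thebibliography}{99}

\bibitem{AG08} Arag\'on Artacho, F.J., Geoffroy, M.H.: Characterization of metric regularity of subdifferentials. J. Convex Anal. 15, 365--380 (2008)

\bibitem{ABS13} Attouch, H., Bolte, J., Svaiter, B.F.: Convergence of descent methods for semi-algebraic and tame problems: proximal algorithms, forward-backward splitting, and regularized Gauss--Seidel methods. Math. Program. 137, 91--129 (2013)

\bibitem{BHS} Bianchi, P., Hachem, W., Schechtman, S.: Stochastic subgradient descent escapes active strict saddles on weakly convex functions. Math. Oper. Res. 49 (2024)

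\bibitem{BDLS07} Bolte, J., Daniilidis, A., Lewis, A.S., Shiota, M.: Clarke subgradients of stratifiable functions. SIAM J. Optim. 18, 556--572 (2007)

\bibitem{CHNT21} Chieu, N.H., Hien, L.V., Nghia, T.T.A., Tuan, H.A.: Quadratic growth and strong metric subregularity of the subdifferential via subgradient graphical derivative. SIAM J. Optim. 31, 545--568 (2021)

\bibitem{CTT} Chieu, N.H., Trang, N.T.Q., Tuan, H.A.: Quadratic growth and strong metric subregularity of the subdifferential for a class of non-prox-regular functions. arXiv:2109.03399 (2021)

\bibitem{DDJ} Davis, D., Drusvyatskiy, D., Jiang, L.: Active manifolds, stratifications, and convergence to local minima in nonsmooth optimization. arXiv:2108.11832 (2021)

\bibitem{DM96} van den Dries, L., Miller, C.: Geometric categories and o-minimal structures. Duke Math. J. 84, 497--540 (1996)

\bibitem{DI15} Drusvyatskiy, D., Ioffe, A.D.: Quadratic growth and critical point stability of semi-algebraic functions. Math. Program. 153, 635--653 (2015)

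\bibitem{DIL16} Drusvyatskiy, D., Ioffe, A.D., Lewis, A.S.: Generic minimizing behavior in semialgebraic optimization. SIAM J. Optim. 26, 513--534 (2016). Numbering as in arXiv:1504.07694

\bibitem{DL11} Drusvyatskiy, D., Lewis, A.S.: Generic nondegeneracy in convex optimization. Proc. Amer. Math. Soc. 139, 2519--2527 (2011)

\bibitem{DMN14} Drusvyatskiy, D., Mordukhovich, B.S., Nghia, T.T.A.: Second-order growth, tilt stability, and metric regularity of the subdifferential. J. Convex Anal. 21, 1165--1192 (2014)

\bibitem{F69} Federer, H.: Geometric Measure Theory. Springer, Berlin (1969)

\bibitem{L98} Loi, T.L.: Verdier and strict Thom stratifications in o-minimal structures. Illinois J. Math. 42, 347--356 (1998)

\bibitem{Mi76} Mignot, F.: Contr\^ole dans les in\'equations variationnelles elliptiques. J. Funct. Anal. 22, 130--185 (1976)

\bibitem{PR96} Poliquin, R.A., Rockafellar, R.T.: Prox-regular functions in variational analysis. Trans. Amer. Math. Soc. 348, 1805--1838 (1996)

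\bibitem{R85} Rockafellar, R.T.: Maximal monotone relations and the second derivatives of nonsmooth functions. Ann. Inst. H. Poincar\'e Anal. Non Lin\'eaire 2, 167--184 (1985)

\bibitem{R23} Rockafellar, R.T.: Generic linear convergence through metric subregularity in a variable-metric extension of the proximal point algorithm. Comput. Optim. Appl. 86, 1327--1346 (2023)

\bibitem{RW98} Rockafellar, R.T., Wets, R.J.-B.: Variational Analysis. Springer, Berlin (1998)

\end{thebibliography}
\end{document}
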